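# Probabilistic programming with discrete distributions: tight bounds on the number of convex subproblems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruszczyński's cut and branch method solves probabilistically constrained problems with finitely many scenarios in finitely many iterations. We replace finiteness by bounds on the number of calls to an exact subproblem solver that also reports which scenarios determine its answer. Suppose that at most $k$ scenarios may fail. For continuous data on a compact set we give a deterministic method with $O(k^d)$ calls, where the fixed number $d$ bounds the number of scenarios needed to determine the solution of a feasible subproblem. For convex problems in fixed dimension $n\ge2$, in which some decision violates at most $\kappa\le k$ scenarios, we give a randomized method that is always correct and makes $O((\kappa+1)k^{n-1})$ calls in expectation. On degenerate problems it needs the solver to reveal the constraints locally at its answer. We prove a matching lower bound for all methods that learn the constraints only by solving convex subproblems and inspecting the constraints locally at the solutions.

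**Key words.** stochastic programming – probabilistic constraints – oracle complexity

## 1. Introduction

In network design, energy planning and finance, protection against every outcome is often too expensive, and a plan is required to work only with a prescribed probability. If the uncertainty is described by scenarios $i\in I=\{1,\dots,N\}$ with probabilities $p_i$, this leads to the problem

$$
\begin{aligned}
\min\quad & f(x)\\
\text{subject to}\quad & \sum_{i:\ g_i(x)\ge0}p_i\ \ge\ 1-\alpha,\\
& x\in X .
\end{aligned}\tag{1}
$$

Here $\alpha\in(0,1)$, the set $X\subset\mathbb R^n$ is nonempty and compact, and $f:\mathbb R^n\to\mathbb R$ and $g_i:\mathbb R^n\to\mathbb R^m$ are continuous. In a model with several stages, $x$ collects the decisions of all stages and scenarios. We call (1) *convex* if $X$ and $f$ are convex and all components of the $g_i$ are concave. Even then its feasible set may be disconnected. The book [16] presents the classical theory.

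Ruszczyński [19] ordered the scenarios by difficulty, related (1) to precedence constrained knapsack polyhedra, and built a cut and branch method on this relation. His main result [19, Theorem 1] says that the method reaches an optimal solution after finitely many iterations. Each iteration solves a mixed integer master problem, and the proof uses the finiteness of the collection of all possible cuts.

Later work brought mixing inequalities [10], cuts from infeasible subsystems [21], decomposition [9], quantile cuts [23], dominance based branching [11] and intersection cuts [15]. The partitioning method of [17] needs at most $N$ iterations, but each solves a problem of the same type as (1). We measure the work in simpler units: subproblems in which a chosen set of scenarios is enforced and no binary variables are added. If at most $k$ scenarios may fail, enumeration takes $\binom Nk$ such subproblems when the probabilities are equal [22].

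The best earlier bounds of this kind that we know come from computational geometry. In fixed dimension, Matoušek's method [12] solves a nondegenerate convex problem with $O(k^n)$ subproblems if all scenarios can be satisfied together, and with $O(k^{n+1})$ otherwise. In the abstract setting of that method, removing degeneracy may increase the dimension [13]. The tree search of [5] is exponential in $k$. Random sampling finds an optimum with $O(k^n)$ subproblems, but only with a prescribed probability (see [8]). Chan [4] gives faster algorithms for linear constraints in very low dimension.

We determine the optimal order for convex problems. It involves one more parameter: the least number $\kappa$ of scenarios violated by a point of $X$, truncated at $k$. For fixed $n\ge2$ the numbers of subproblems compare as follows.

| | $\kappa=0$ | $0\le\kappa\le k$ |
|---|---|---|
| Matoušek [12]: deterministic, nondegenerate problems | $O(k^n)$ | $O(k^{n+1})$ |
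| Sampling [8]: may err | $O(k^n)$ | $O(k^n)$ |
| Theorem 1: deterministic | $O(k^n)$ | $O(k^n)$ |
| Theorem 2: always correct, expected number | $O(k^{n-1})$ | $O((\kappa+1)k^{n-1})$ |
| Theorem 3: lower bound, errors allowed | $\Omega(k^{n-1})$ | $\Omega((\kappa+1)k^{n-1})$ |

Theorem 1 also holds without convexity, under the assumptions on the data made in [19], with $n$ replaced by a combinatorial dimension $d$. If an error probability of $1/3$ is allowed, our upper and lower bounds for convex problems differ by a factor $O(n^{5/2})$, so the dependence on $n$ is also nearly determined.

These results count calls to an exact solver that returns a solution and a small set of scenarios determining it. Work between calls is not counted. It consists of elementary set operations, except when the method of Theorem 2 meets a degenerate problem. In that case the method also makes local optimality tests at points already computed. The lower bound allows such tests. It treats the $g_i$ as black boxes and uses nonlinear constraints, so it makes no claim about explicitly given linear problems.

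Two observations lead to the upper bounds. First, one can branch on the few scenarios that *determine* the optimum, rather than on the many that it violates. Second, if a point $o$ is projected onto the part of a level set of $f$ where certain scenarios hold, then one of the constraints determining the projection must be violated by $o$. When $o$ violates few scenarios, there are few choices for this constraint, and only $n-1$ others remain to be found.

Section 2 introduces supports of scenario sets, and section 3 uses them to construct the deterministic method. Section 4 is concerned with sampling and projections. The method for convex problems is presented in section 5, and section 6 gives the examples that establish the lower bound.

We write $p(R)=\sum_{i\in R}p_i$, and $\|\cdot\|$ denotes the Euclidean norm.

## 2. Supports of scenario sets

Following [19, Definition 1], a partial order $\preceq$ on $I$ is *consistent* if every $x\in X$ can be replaced by a point $\bar x\in X$ that costs no more, satisfies scenarios of no smaller total probability, and has the property

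$$
i\preceq j,\quad g_j(\bar x)\ge0\quad\Longrightarrow\quad g_i(\bar x)\ge0 .
$$

We fix such an order. The trivial order, in which distinct scenarios are incomparable, is always available. Define

$$
F_i=\{x\in X:\ g_j(x)\ge0\text{ for all }j\preceq i\},\qquad V(x)=\{i\in I:\ x\notin F_i\},
$$

and $F_S=\bigcap_{i\in S}F_i$, with $F_\emptyset=X$. A set $R\subseteq I$ is *admissible* if $p(R)\le\alpha$, and a point $x\in X$ is admissible if $V(x)$ is.

Admissible points are feasible for (1). If $x$ is feasible for (1), then $\bar x$ is admissible. It therefore suffices to minimize $f$ over the admissible points.

For admissible $x$, the indicator vector of $V(x)$ belongs to the precedence constrained knapsack set

$$
\Big\{z\in\{0,1\}^N:\ \sum_i p_iz_i\le\alpha,\quad z_i\le z_j\text{ whenever }i\preceq j\Big\}.
$$

Let $k\ge1$ be a known integer bound on the number of ones in a vector of this set. For equal probabilities one may take $k=\max\{1,\lfloor\alpha N\rfloor\}$. We put

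$$
\kappa=\min\Big\{k,\ \min_{x\in X}|V(x)|\Big\}.
$$

Our methods do not need to know $\kappa$.

To break ties we use a *ranking*, that is, a map

$$
r(x)=(\phi_1(x),\dots,\phi_L(x),x_1,\dots,x_n)
$$

with continuous $\phi_l$. We write $v\le_r v'$ if $r(v)$ is lexicographically at most $r(v')$. This is a total order, and every nonempty compact set has a least point.

A set $S\subseteq I$ is *compatible* if $F_S\ne\emptyset$. In that case $x(S)$ denotes the least point of $F_S$. Otherwise $x(S)=\infty$, a symbol placed after all points. Directly from the definition,

$$
B\subseteq S\ \Rightarrow\ x(B)\le_r x(S),\qquad\quad S\cap V(v)=\emptyset\ \Rightarrow\ x(S)\le_r v. \tag{2}
$$

**Definition 1.** *A* support *of $S$ is a set $W\subseteq S$ with $x(W)=x(S)$. A* candidate *is an admissible point of the form $x(S)$.*

Minimal supports are the bases of the theory of LP-type problems [20]. Let $d\ge1$ be a known integer such that every compatible set has a support with at most $d$ elements. One can always take $d=N$. For convex problems we shall see that $d=n$ is valid.

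**Lemma 1.** *(i) If admissible points exist, there is a least one, $x^*$, and $x^*=x(I\setminus V(x^*))$. If $\phi_1=f$, then $x^*$ solves (1).*

*(ii) Every incompatible set has a support with at most $d+1$ elements.*

*Proof.* (i) The admissible points form the union of the compact sets $F_{I\setminus R}$ over admissible $R$. Hence $x^*$ exists, and it is the least point of $F_{I\setminus V(x^*)}$. If $\phi_1=f$, it minimizes $f$ over the admissible points.

(ii) Take a minimal incompatible subset $W$. The points $x(W\setminus\{w\})$, $w\in W$, are distinct, since each violates exactly the scenario $w$ of $W$. Let $w$ give the greatest of them. A proper subset of $W\setminus\{w\}$ lies in some $W\setminus\{w'\}$ with $w'\ne w$, so by (2) it is not a support of $W\setminus\{w\}$. Thus $|W|-1\le d$. □

A *call* of the solver with argument $S$ returns $x(S)$, a support of $S$ with at most $d+1$ elements and, if $x(S)\neq\infty$, the set $V(x(S))$. If a solver returns only the point, a minimal support can be recovered by deleting scenarios one at a time, at the price of at most $N$ further solutions.

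## 3. Branching on supports

For $A\subseteq I$ and an integer $s\ge0$, let

$$
Z(A,s)=\big\{x(B):\ B\supseteq A\text{ compatible},\ \ |B\setminus A|\le s,\ \ |V(x(B))|\le k\big\}.
$$

All candidates belong to $Z(\emptyset,d)$. We describe a search that finds every point of a given set $Z(A_0,s_0)$.

A *node* is a quadruple $(A,S,s,b)$. It represents the following hypothesis about a point $v=x(B)$:

$$
A\subseteq B\subseteq S,\qquad |B\setminus A|\le s,\qquad |V(v)\cap S|\le b. \tag{3}
$$

**Step 0** Start with a list containing the node $(A_0,I,s_0,k)$.

**Step 1** If the list is empty, stop. Otherwise remove a node $(A,S,s,b)$ from it.

**Step 2** If $s=0$, compute and record $x(A)$, and go to Step 1.

**Step 3** Compute and record $x(S)$. Let $W$ be the support returned, and write $W\setminus A=\{w_1,\dots,w_h\}$.

**Step 4** For $j=1,\dots,h$, add the node

$$
\big(A\cup\{w_j\},\ S\setminus\{w_1,\dots,w_{j-1}\},\ s-1,\ b\big).
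$$

**Step 5** If $b\ge1$, add the node $\big(A,\ S\setminus\{w_1,\dots,w_h\},\ s,\ b-1\big)$. Go to Step 1.

Removing whole supports in succession, as Step 5 does, is a known device for discarding scenarios [18]. Step 4 turns it into an exact method. Step 2 keeps the exponent of $k$ at $s_0$, even though supports may have more than $s_0$ elements.

**Proposition 1.** *For every ranking, the search records all points of $Z(A_0,s_0)$ and makes fewer than $2(d+1)^{s_0}\binom{k+s_0}{s_0}$ calls.*

*Proof.* We first show by induction on $s+b$ that a node and its descendants require at most

$$
2(d+1)^s\binom{b+s}{s}-1
$$

calls. This is true for $s=0$. For $s\ge1$ we have $h\le d+1$, so the number of calls is at most

$$
1+(d+1)\left[2(d+1)^{s-1}\binom{b+s-1}{s-1}-1\right]+2(d+1)^s\binom{b+s-1}{s}
=2(d+1)^s\binom{b+s}{s}-d .
$$

The last term on the left vanishes when $b=0$. Since $d\ge1$, the bound follows.

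Now let $v=x(B)$, with $B$ as in the definition of $Z(A_0,s_0)$. The initial node satisfies (3). The tree of nodes is finite, so it suffices to show that a node satisfying (3) either records $v$ or has a child satisfying (3).

If $s=0$, then $A=B$ and $v$ is recorded. Let $s\ge1$. If $W\cap V(v)=\emptyset$, then (2) gives

$$
v=x(B)\le_r x(S)=x(W)\le_r v,
$$

and again $v$ is recorded.

Suppose that $W$ meets $V(v)$. Since $A\subseteq B$ and $B\cap V(v)=\emptyset$, one of $w_1,\dots,w_h$ lies in $V(v)\cap S$. In particular $b\ge1$. If $B$ contains some $w_j$, take the smallest such $j$. The corresponding child from Step 4 satisfies (3). If $B$ contains none, the child from Step 5 satisfies (3), because it retains $B$ and loses at least one element of $V(v)\cap S$. □

**Theorem 1.** *Let $X$ be nonempty and compact, let $f$ and the $g_i$ be continuous, and let $\preceq$ be consistent. Use a ranking with $\phi_1=f$, and let $k$ and $d$ be as in section 2. The search with $A_0=\emptyset$ and $s_0=d$ stops after fewer than*

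$$
2(d+1)^d\binom{k+d}{d}
$$

*calls. The least admissible point recorded is optimal for (1). If there is none, (1) is infeasible.*

*Proof.* If (1) is feasible, the point $x^*$ of Lemma 1 is a candidate and so belongs to $Z(\emptyset,d)$. Apply Proposition 1. □

Neither convexity nor uniqueness of minimal supports has been used.

## 4. Sampling and projections

The points of $Z(A,s)$ can also be found at random. For $s\ge1$, an *$(A,s)$-sample* is a random set that contains $A$ and contains each other scenario independently with probability $s/(k+s)$. The next lemma is the sampling argument of Clarkson and Shor [6] (see also [7, 8]), with the constant that we need.

**Lemma 2.** *Let $S$ be an $(A,s)$-sample. For every $v\in Z(A,s)$,*

$$
\mathbb P\{x(S)=v\}\ \ge\ \pi_s:=\left[7\sqrt s\binom{k+s}{s}\right]^{-1}.
$$

*Consequently $|Z(A,s)|\le1/\pi_s$.*

*Proof.* Put $\theta=s/(k+s)$ and write $v=x(B)$ as in the definition of $Z(A,s)$. By (2), $x(S)=v$ whenever $B\subseteq S\subseteq I\setminus V(v)$. This event has probability at least $\theta^s(1-\theta)^k$.

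The binomial distribution with parameters $k+s$ and $\theta$ has mean $s$, mode $s$ and variance less than $s$. By Chebyshev's inequality it gives mass at least $3/4$ to the integers within $2\sqrt s$ of $s$. There are at most $5\sqrt s$ of these, so

$$
\binom{k+s}{s}\theta^s(1-\theta)^k\ge\frac{3}{20\sqrt s}\ge\frac1{7\sqrt s}.
$$

The last assertion holds because the events $\{x(S)=v\}$ are disjoint. □

From now on problem (1) is convex, and all rankings have convex components. The following facts are standard [1, 3].

**Lemma 3.** *(i) If $v'<_r v$, $v''\le_r v$ and $0<\lambda\le1$, then $\lambda v'+(1-\lambda)v''<_r v$. In particular, a locally least point of a convex set is its least point.*

*(ii) If $v$ is the least point of the intersection of finitely many closed convex subsets of $X$, then it is the least point of the intersection of $X$ with at most $n$ of them. Thus $d=n$ is valid.*

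*Proof.* (i) By convexity, componentwise,

$$
r(\lambda v'+(1-\lambda)v'')-r(v)\ \le\ \lambda\,[r(v')-r(v)]+(1-\lambda)[r(v'')-r(v)].
$$

The right hand side is lexicographically negative, and hence so is the left.

(ii) The set $D=\{x\in X:x<_r v\}$ is convex by (i) and misses the given intersection. By Helly's theorem for finite families of convex sets, some subfamily of at most $n+1$ sets, taken from $D$ and the given ones, has empty intersection. It includes $D$, since all the other sets contain $v$. Its remaining members have the required property. □

Fix a point $o\in X$ and a nonempty closed convex set $Y\subseteq X$. Let $q(S)$ be the point of $Y\cap F_S$ nearest to $o$, or $\infty$ if that set is empty. This is the subproblem of section 2 with $Y$ in place of $X$ and with the ranking $(\|x-o\|^2,x)$. Write $Z_q(A,s)$ for the corresponding sets $Z(A,s)$. Proposition 1, with $d=n$, and Lemma 2 apply to them. Finally, let

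$$
\mathcal A=\{\emptyset\}\cup\big\{\{i\}:\ i\in V(o)\big\}.
$$

**Lemma 4.** *If $v=q(S)\ne\infty$ and $|V(v)|\le k$, then $v\in Z_q(A,n-1)$ for some $A\in\mathcal A$.*

*Proof.* Apply Lemma 3(ii) in $X$, with the ranking $(\|x-o\|^2,x)$, to the family consisting of $Y$ and the sets $F_i$, $i\in S$. We obtain a subfamily of at most $n$ sets. Let $B$ be the set of scenarios occurring in it.

If $Y$ belongs to the subfamily, then $|B|\le n-1$ and $v=q(B)$. Thus $v\in Z_q(\emptyset,n-1)$.

Otherwise $v$ is the point of $F_B$ nearest to $o$. Since $v\in Y$, we again have $v=q(B)$. If $B$ contains some $i\in V(o)$, then $v\in Z_q(\{i\},n-1)$. If it does not, then $o\in F_B$, so $v=o$. In this case $o\in Y$ and $v=q(\emptyset)\in Z_q(\emptyset,n-1)$. □

## 5. Level method for convex problems

We shall take for $Y$ a level set of $f$. Fixing the objective value in order to lose one dimension is familiar for linear constraints [4], and Lemma 4 provides a substitute for convex data. It remains to choose the level. We show that a single level, obtained by sampling, leaves few enough candidates for us to visit them one by one.

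In this section a call also reveals the *germs* of the $g_i$ at the point returned, that is, their behavior in an arbitrarily small neighborhood of it. By Lemma 3(i), for a point $v$ already returned and any $S$, these germs determine whether $x(S)=v$. We refer to this as a *local test*. Proposition 2 below dispenses with local tests for nondegenerate problems.

Let $n\ge2$ and put

$$
K=\binom{k+n-1}{n-1}.
$$

**Step 1** Use the ranking $(f(x),x)$ and set $S=I$. While a call finds $S$ incompatible, delete the returned support from $S$. If $k+1$ supports have been deleted, stop: the problem is infeasible. Otherwise let $o$ be the point finally returned, and from now on define $x(\cdot)$ by the ranking

$$
r(x)=\big(f(x),\ \|x-o\|^2,\ x\big). \tag{4}
$$

**Step 2** Compute $x(S)$ for $K$ independent $(\emptyset,n)$-samples. Let $y$ be the smallest value of $f$ at an admissible point obtained, or $+\infty$ if there is none. Set $Y=\{x\in X:f(x)\le y\}$.

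**Step 3** For every $A\in\mathcal A$, run the search of section 3 for the projections $q(\cdot)$, with $A_0=A$ and $s_0=n-1$. Let $\Lambda$ be the set of admissible points recorded.

**Step 4** Set $H=\emptyset$. Consider in turn the admissible sets $R$ that contain $V(v)$ for some $v\in\Lambda$. If the local tests show that no point of $H$ equals $x(I\setminus R)$, compute this point and add it to $H$.

**Step 5** Return the least point of $H$. If $H$ is empty, report infeasibility.

Step 1 is the usual greedy removal of infeasible subsystems (compare [2]).

We also consider a *sampled version* with a parameter $\delta\in(0,1/2]$. In it, the search for each $A\in\mathcal A$ in Step 3 is replaced by computing $q(S)$ for $\lceil7\sqrt n\,K\ln(1/\delta)\rceil$ independent $(A,n-1)$-samples.

**Theorem 2.** *Let (1) be convex, let $n\ge2$, and let calls reveal germs.*

*(i) The level method always terminates, with an optimal solution of (1) or a correct report of infeasibility. Its expected number of calls is at most*

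$$
\big(2(n+1)^n+15n^{3/2}\big)\,(\kappa+1)\binom{k+n-1}{n-1}.
$$

*(ii) The sampled version is correct with probability at least $1-\delta$. Its expected number of calls is $O\big(n^{3/2}(\kappa+1)K\ln(1/\delta)\big)$, with an absolute implied constant.*

*Proof.* The supports deleted in Step 1 are pairwise disjoint, and each meets $V(x)$ for every $x\in X$. If there are $k+1$ of them, no point is admissible and $\kappa=k$. Otherwise there are at most $\kappa$, and their union contains $V(o)$. Hence Step 1 makes at most $\kappa+1$ calls, and if the method continues, then

$$
|\mathcal A|\le1+(n+1)\kappa\le(n+1)(\kappa+1). \tag{5}
$$

*Correctness.* Let $R$ be considered in Step 4, with $R\supseteq V(v)$ and $v\in\Lambda$. Then $x(I\setminus R)\le_r v$ by (2), and the scenarios violated by $x(I\setminus R)$ lie in $R$. So every point of $H$ is a candidate with $f\le y$. In particular, $H$ is empty if (1) is infeasible.

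Suppose that (1) is feasible. Let $x^*$ be the least admissible point for the ranking (4), and put $V^*=V(x^*)$. Since $f(x^*)\le y$, the projection

$$
q^*=q(I\setminus V^*)
$$

is a point, and $V(q^*)\subseteq V^*$. Thus $q^*$ is admissible. By Lemma 4 and Proposition 1 it belongs to $\Lambda$. The set $V^*$ is therefore considered in Step 4, and $x^*=x(I\setminus V^*)$ ends up in $H$. Step 5 returns it.

*The cost of Step 4.* Every call in this step produces a new candidate with $f\le y$. We count separately those with $f<y$ and those with $f=y$.

List all candidates in increasing order of (4). This list does not depend on the samples. Let $\rho$ be the number of candidates with $f<y$. If $\rho\ge j$, none of the first $j$ candidates was obtained in Step 2. By Lemma 2, one sample produces one of them with probability at least $j\pi_n$. Hence $\mathbb P\{\rho\ge j\}\le e^{-j\pi_nK}$, which is also true if there are fewer than $j$ candidates. Summing over $j\ge1$ gives

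$$
\mathbb E\rho\le\frac1{\pi_nK}=7\sqrt n\,\frac{k+n}{n}\le7\sqrt n\,K, \tag{6}
$$

where we used $K\ge k+1$ for $n\ge2$.

Now let $v=x(S)$ be a candidate with $f(v)=y$. Then $f\ge y$ on $F_S$, so $f=y$ throughout $Y\cap F_S$. Because (4) breaks ties by the distance to $o$, we have $v=q(S)$. By Lemmas 4 and 2, the number of such candidates is at most

$$
|\mathcal A|/\pi_{n-1}\le7\sqrt n\,(n+1)(\kappa+1)K. \tag{7}
$$

*The total cost.* By (6) and (7), the expected number of calls in Steps 1, 2 and 4 is at most

$$
\big(2+7\sqrt n\,(n+2)\big)(\kappa+1)K\le15n^{3/2}(\kappa+1)K .
$$

By (5) and Proposition 1, Step 3 makes at most $2(n+1)^n(\kappa+1)K$ calls. This proves (i).

For (ii), the correctness argument needs only that $q^*\in\Lambda$. Conditionally on Step 2, this has probability at least $1-\delta$ by Lemmas 4 and 2. The estimates for Steps 1, 2 and 4 are unchanged, and (5) bounds the number of batches of samples in Step 3. □

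Step 4 may examine many sets $R$ between two calls. This can be avoided when the problem is *nondegenerate* for the ranking (4). By this we mean that every candidate $v$ equals $x(B_v)$ for a set $B_v$ contained in all sets $S$ with $x(S)=v$. We can then use Matoušek's descent [12], started from the points of $\Lambda$.

**Step 4′** Compute $x(I\setminus V(v))$ for all $v\in\Lambda$ and put these points into $H$. Whenever a point $v$ enters $H$ for the first time, with returned support $W$, compute $x\big(I\setminus(V(v)\cup\{w\})\big)$ for every $w\in W$ such that $V(v)\cup\{w\}$ is admissible, and put these points into $H$ as well.

**Proposition 2.** *Let (1) be convex and nondegenerate for the ranking (4), and let $n\ge2$ be fixed. With Step 4′ in place of Step 4, the level method uses no germs, is always correct, and makes $O((\kappa+1)k^{n-1})$ calls in expectation.*

*Proof.* By (2) and induction, all points of $H$ are candidates with $f\le y$. Step 4′ makes at most $|\Lambda|+(n+1)|H|$ calls. The bound follows from (6), (7) and the estimate for Step 3.

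Suppose that (1) is feasible, and keep the notation of the preceding proof. The point $x(I\setminus V(q^*))\in H$ violates only scenarios of $V^*$. Let $v$ be the least point of $H$ with $V(v)\subseteq V^*$.

Assume that some $w$ lies in $B_v\cap V^*$. Then $w$ belongs to the support returned with $v$, and $V(v)\cup\{w\}\subseteq V^*$ is admissible. So $v'=x\big(I\setminus(V(v)\cup\{w\})\big)$ is in $H$. We have $V(v')\subseteq V^*$ and $v'\le_r v$, while $v'\ne v$ by nondegeneracy. This contradicts the choice of $v$.

Thus $B_v\cap V^*=\emptyset$, and (2) gives $v=x(B_v)\le_r x^*$. Since $v$ is admissible, $v=x^*$. □

## 6. Worst case examples

A useful lower bound should cover relaxations of mixed integer formulations as well as the subproblems used above. We therefore allow a much more general solver. A method is given $X$, $f$, $p$, $\alpha$, the order $\preceq$, and vectors $\mu_i$ with $g_i+\mu_i\ge0$ on $X$. It learns about the $g_i$ only through queries of the following kind.

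**Definition 2.** *A* convex query *specifies a nonempty compact convex set $C$ of triples $(x,t,z)$, where $x\in X$, $t=(t_1,\dots,t_N)\in\mathbb R^{mN}$ and $z$ is a vector of auxiliary variables, together with continuous convex functions $\phi_1,\dots,\phi_L$ on $C$. Put*

$$
\nu(x,t)=\max\Big\{0,\ \max_{i,l}\big(t_{il}-g_{il}(x)\big)\Big\}.
$$

*The answer is the lexicographic minimizer $(\hat x,\hat t,\hat z)$ of $(\nu,\phi_1,\dots,\phi_L,x,t,z)$ over $C$, together with the germs of all $g_i$ at $\hat x$.*

Thus a query optimizes over $C$ subject to $g_i(x)\ge t_i$ for all $i$. If this is impossible, it returns a point of least violation.

Taking $t_i=-\mu_iz_i$, with $z$ in a polytope, gives the continuous relaxations of the mixed integer formulation in [19], with arbitrary linear cuts and branching decisions. A scenario is omitted by fixing $t_i=-\mu_i$. The model therefore includes the method of [19] when its master problems are solved by branch and bound on these relaxations.

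Each call made by our methods on a convex problem also takes one query. To enforce $S$, fix $t_j=0$ if $j\preceq i$ for some $i\in S$, and $t_j=-\mu_j$ otherwise. Denote the resulting violation function by $\nu_S$. If $S$ is compatible, a support is found by local tests. If it is not, put $\nu^*=\nu_S(\hat x)>0$ and apply Helly's theorem to the sets $\{x\in X:\nu_{\{i\}}(x)<\nu^*\}$, $i\in S$. It gives a set $W\subseteq S$ with $|W|\le n+1$ such that $\hat x$ minimizes $\nu_W$ with a positive value. This property can be recognized from the germs, and it shows that $W$ is a support. The same reasoning applies with $Y$ in place of $X$.

Our examples hide a small perturbation at one of many locations, as is customary in lower bounds for global optimization [14]. Here the perturbation has to preserve the concavity of every constraint.

**Theorem 3.** *Let $n,k\ge1$ and $0\le\kappa\le k$, and put*

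$$
M=\sum_{j=0}^{\kappa}\binom{k-j+n-1}{n-1}\ \ge\ \frac{\kappa+1}{n}\binom{k+n-1}{n-1}. \tag{8}
$$

*There is a family of $M$ feasible convex problems (1) on a box in $\mathbb R^n$, with a linear objective, scalar $C^\infty$ constraints, the trivial order, $N=n(k+1)+\kappa$ equally likely scenarios and $\alpha=k/N$, with the following properties.*

*(i) In each problem, some point violates at most $\kappa$ scenarios.*

*(ii) A deterministic method that returns an optimal solution of each problem makes at least $M-1$ convex queries on one of them.*

*(iii) A randomized method that returns an optimal solution of each problem with probability at least $2/3$ makes at least $(M-3)/9$ convex queries in expectation on one of them.*

*Proof.* The terms $\binom{k-j+n-1}{n-1}$, $j=0,\dots,k$, are nonincreasing and sum to $\binom{k+n}{n}$. Hence $M\ge\frac{\kappa+1}{k+1}\binom{k+n}{n}$, which implies (8).

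*The reference problem.* Let $X=[0,\sqrt{k+1}]^n$ and $f(x)=-x_1$. Write $u_j=k+1-x_j^2$, so that $0\le u_j\le k+1$ on $X$. The first group of scenarios consists of the linear constraints

$$
x_j-\sqrt{k+1-c}\ \ge\ 0, \tag{9}
$$

where $c=0,\dots,\kappa-1$ for $j=1$, and $c=0,\dots,k$ for $j\ge2$. On $X$, constraint (9) says that $u_j\le c$. The second group consists of the strongly concave constraints

$$
\sum_{j=1}^n(k+1-x_j^2)-b-\tau\ \ge\ 0,\qquad b=0,\dots,k, \tag{10}
$$

where $\tau\in(0,1]$ will be chosen below. There are $N$ scenarios in all.

Consider $x\in X$ with $u_1\le\kappa$, and let $\sigma=\sum_j\lceil u_j\rceil$. This point violates exactly $\sigma$ constraints (9). Since $\sum_ju_j\le\sigma$ and $\tau>0$, it also violates (10) for every $b\in\{0,\dots,k\}$ with $b\ge\sigma$. It thus violates at least $k+1$ scenarios. Consequently,

$$
\text{the reference problem has no feasible point with }u_1\le\kappa. \tag{11}
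$$

*The family.* Let

$$
G=\Big\{a\in\mathbb Z_+^n:\ a_1\le\kappa,\ \ |a|:=\sum_ja_j\le k\Big\},
$$

so that $|G|=M$. For $a\in G$, let $v^a\in X$ be the point with $u=a$. Choose $\varepsilon>0$ so that the closed balls $U_a$ of radius $\varepsilon$ about these points are disjoint.

Fix a $C^\infty$ function $\beta:\mathbb R^n\to[0,1]$ with $\beta(0)=1$ that vanishes outside the ball of radius $\varepsilon$ about $0$. Choose $\tau$ so small that the Hessian of $\tau\beta$ has norm at most $1$ everywhere. Problem $\mathcal P_a$ is obtained from the reference problem by adding $\tau\beta(x-v^a)$ to the left hand side of (10) for $b=|a|$. The original function has Hessian equal to $-2$ times the identity, so the new one is still concave. Since $\beta\ge0$, the numbers $\mu_i$ of the reference problem serve for every $\mathcal P_a$.

The point with $u=(k+1,0,\dots,0)$ violates only the $\kappa$ constraints (9) with $j=1$. This proves (i).

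In $\mathcal P_a$ the point $v^a$ violates $|a|$ constraints (9). Among the constraints of the second group it violates exactly those with $b>|a|$. It therefore violates $k$ scenarios and is feasible. Every optimal solution of $\mathcal P_a$ thus has $x_1\ge v_1^a$, that is, $u_1\le a_1\le\kappa$. Outside $U_a$ the constraints are those of the reference problem. By (11), *every optimal solution of $\mathcal P_a$ lies in $U_a$.*

*Counting queries.* Suppose that a query to the reference problem is answered by $(\hat x,\hat t,\hat z)$ with $\hat x\notin U_a$. The constraint functions of $\mathcal P_a$ agree with the reference ones near $\hat x$. The same triple is therefore a local lexicographic minimizer for $\mathcal P_a$. By Lemma 3(i), applied on $C$, it is the global one. The germs agree too, so the whole answer is the same.

Run a deterministic method on the reference problem for at most $\ell$ queries. The points returned meet at most $\ell$ of the balls. For every other $a$, the run on $\mathcal P_a$ is identical up to this moment. If the method stops within $\ell$ queries on these problems, it gives the same output on all of them, and that output lies in at most one ball. Hence *at most $\ell+1$ problems of the family are solved within $\ell$ queries.* This proves (ii).

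For (iii), let $T$ be the largest expected number of queries over the family, which we may assume finite. By Markov's inequality, each problem is solved within $3T$ queries with probability at least $1/3$. For each outcome of the random choices, at most $3T+1$ problems are solved within that many queries. Taking expectations gives $M/3\le3T+1$. □

**Corollary 1.** *Consider convex problems (1) in which at most $k$ scenarios may fail and the parameter of section 2 is at most $\kappa$, and count convex queries in the worst case.*

*(i) For fixed $n\ge2$, the optimal expected number of queries is $\Theta((\kappa+1)k^{n-1})$ as $k\to\infty$, uniformly in $0\le\kappa\le k$. This holds both for methods that never err and for methods that err with probability at most $1/3$.*

*(ii) For fixed $n\ge1$ and $\kappa=k$, the optimal number for deterministic methods is $\Theta(k^n)$.*

*(iii) For all $n\ge2$, $k$ and $\kappa$ with $M\ge4$, the optimal expected number for error probability at most $1/3$ is $\Omega(M)$ and $O(n^{5/2}M)$, with absolute constants.*

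*Proof.* The upper bounds follow from Theorems 1 and 2, Lemma 3(ii) and (8). The lower bounds follow from Theorem 3. □

Two questions remain open. We do not know whether a deterministic method can attain the order $(\kappa+1)k^{n-1}$ when $n\ge2$ and $\kappa$ is much smaller than $k$. Nor do we know whether the factor $(n+1)^n$ in Theorem 2(i) can be made polynomial in $n$ without admitting errors.
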